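# A Trichotomy for the SEQBIN Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast propagators for SEQBIN store the set of attainable costs as a few arithmetic progressions. Katsirelos, Narodytska and Walsh showed that this is possible when the hard constraint is monotone. We classify every fixed pair of binary constraints over a fixed finite set of values. In the worst case over the domains of $n$ variables, the number of progressions needed is either bounded, or between $\Omega(\log n)$ and $(\log n)^{O(1)}$, or $\Omega(n^{1/8}/\log n)$. All three cases occur, and it is decidable which one holds. In the first case, domain consistency can be enforced in $O(n)$ time. In the third, every exact representation of the attainable costs needs $\Omega(n^{1/8})$ bits. The constants depend on the pair of constraints.

## 1 Introduction

Many global constraints in rostering and scheduling impose a rule on neighbouring variables and count how often a second rule is broken. The SEQBIN constraint [1] captures this pattern. Bounding the count is a shortest path problem. Prescribing it exactly is harder, because the attainable counts need not form an interval. Katsirelos, Narodytska and Walsh [2] found that, for a monotone hard rule, the holes follow a simple parity pattern. This gave them a propagator that is linear in the length of the sequence.

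Our aim is to find all the pairs of rules whose attainable counts have a short description. We show that each fixed pair over a finite set of values falls into one of three classes, and we give an algorithm that determines the class. One might expect only two classes, periodic and as irregular as subset sum. There is also a middle class, in which irregularities can be created, but only polylogarithmically many.

## 2 Background

All variables of the sequence take values in a finite set $D$ of size $d$. A constraint is *domain consistent* (DC) if every value in every domain belongs to a solution. We treat a binary constraint $B\subseteq D\times D$ as a digraph. A cost function $c:B\to\mathbb Z$ satisfies $|c|\le W$ for an integer $W\ge1$. For a walk $P$, we write $c(P)$ for its total cost, $P_i$ for its $i$th value, and $P[i,j]$ for its part from position $i$ to position $j$. We set
$$K=2W(d^2+1),\qquad g=(10K)!,\qquad H=2dgK^2 .$$
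Congruences and residues are modulo $g$ unless stated otherwise. A *run* of a finite set of integers is a maximal subset of the form $\{s,s+g,\dots,s+kg\}$. The runs partition the set. Constants in asymptotic notation depend only on $D$, $B$ and $c$.

We use a standard fact: among $M$ intervals, either $\sqrt M$ are pairwise disjoint or $\sqrt M$ have a common point.

## 3 The SEQBIN constraint

**Definition 1.** *SEQBIN$(N,[X_1,\dots,X_n],C,B)$ holds iff $(X_i,X_{i+1})\in B$ for all $i<n$ and $N=1+\sum_i c(X_i,X_{i+1})$, where $c$ is $0$ on the tuples of $C$ and $1$ elsewhere.*

Our classification holds for any integer cost function, so we work with the pair $(B,c)$.

### 3.1 A graph representation

We use the layered graph of [2]. Domains $D_0,\dots,D_n\subseteq D$ define a graph of *length* $n$. It has a vertex in layer $i$ for each value of $D_i$, and all the edges between consecutive layers that $B$ allows. *Step* $i$ leads from layer $i-1$ to layer $i$. The graph *spanned* by some paths has exactly their vertices, so it may have edges that none of them uses.

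A *cost set* is the set $S(x,y)$ of costs of the paths from a vertex $x$ to a vertex $y$. Up to a shift, the attainable values of $N$ are a union of at most $d^2$ cost sets, and every cost set arises by fixing the first and last variables.

**Definition 2.** *Consider the cost sets in all graphs of length at most $n$. Let $\rho(n)$ be the largest number of runs in one of them. Let $\kappa(n)$ be the least number such that each is a union of $\kappa(n)$ arithmetic progressions, with any differences. Let $2^{\beta(n)}$ be the number of distinct cost sets.*

Thus any exact representation of cost sets needs $\beta(n)$ bits. Clearly $\kappa(n)\le\rho(n)$ and $\beta(n)=O(\kappa(n)\log n)$.

*Example 1.* Let $D=\{0,1,2\}$, let $B$ be $|X_i-X_{i+1}|\le1$, and let only $(2,2)$ violate $C$. Placing $k+1$ domains $\{0,2\}$ between two domains $\{1\}$ gives the cost set $\{0,k\}$. Chains of such blocks give arbitrary sets of subset sums. □

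### 3.2 Earlier work

Petit, Beldiceanu and Lorca [1] showed that cost sets are intervals if $B$ is monotone and the constraint is counting-continuous. The closest result to ours is Theorem 1 of [2], which implies $\kappa(n)=O(1)$ for monotone $B$ and any $C$. Its constants are independent of $d$, whereas ours are not. Both results are sufficient conditions. Beldiceanu et al. [3] studied counter automata. They gave DC propagators for upper and lower bounds on the count, and proved exact counting NP-hard when the increments are part of the input.

We borrow several ideas from other areas. Our ladders are the avoiding walks of list homomorphism theory [4,5], and a bridge on a closed ladder is a special case of the circular N of Egri et al. [5]. Bubbles and bridges also resemble the two patterns by which Weber and Seidl [6] classify the ambiguity of automata. None of these works concerns exact costs. Lemma 3 is a variant of the classical fact that sums of many sets contain long progressions [7].

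### 3.3 Cost structure

**Theorem 1.** *Let $B$ be a binary constraint on a finite set and $c$ an integer cost function. Exactly one of the following holds.*

1. **Bounded class.** *$\rho(n)=O(1)$.*
2. **Polylogarithmic class.** *$\rho(n)\le(\log n)^{O(1)}$ and $\beta(n)=\Omega(\log^2 n)$. Hence $\kappa(n)=\Omega(\log n)$.*
3. **Polynomial class.** *$\beta(n)=\Omega(n^{1/8})$. Hence $\kappa(n)=\Omega(n^{1/8}/\log n)$.*

*The class is computable from $(B,c)$. Each class contains a pair with costs in $\{0,1\}$.*

The class is determined by configurations of at most three paths.

**Definition 3.** *A* bubble *is a pair of distinct walks of equal length, which start and end at one common value, and which are the only end-to-end paths in the graph they span.*

**Definition 4.** *A* ladder *is a pair $(P,Q)$ of walks of equal length $n$ with $P_i\ne Q_i$ and $(Q_{i-1},P_i)\notin B$ for all $i$. Its* level *at layer $i$ is $\ell(i)=c(P[0,i])-c(Q[0,i])$, and its* drift *is $\ell(n)$. The* height *of a path from $P_0$ to $Q_n$ is its cost minus $c(Q)$.*

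Ladders are the walks of a digraph $\Gamma$ on the pairs of distinct values. A ladder is *closed* if its last pair equals its first, and *recurrent* if its last pair can reach its first in $\Gamma$. Every part of a recurrent ladder is recurrent. The strong components of $\Gamma$ divide any ladder into at most $d^2$ recurrent pieces joined by single steps.

**Definition 5.** *A* bridge *with* span *$[s,e]$, $s<e$, is a walk $T$ that equals $P$ up to layer $s$ and equals $Q$ from layer $e$ on, such that no* inner *vertex $T_i$, $s<i<e$, has an edge to $P$ or an edge from $Q$. A bridge with no inner vertex is a* rung.

Inner vertices lie on neither $P$ nor $Q$. The height of a rung at step $i$ is within $2W$ of both $\ell(i-1)$ and $\ell(i)$. An *entry* is an edge from $P$ to an inner vertex, and an *exit* is an edge from an inner vertex to $Q$. A *sub-bridge* of $T$ follows $P$, an entry, $T$, an exit, and then $Q$. It is itself a bridge.

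Consider the graph spanned by a ladder and some bridges whose spans share no step. Its paths from $P_0$ to $Q_n$ are exactly the rungs and the sub-bridges. We call the set of their heights the *height set*. It is a cost set shifted by $O(n)$. So $2^b$ distinct height sets of length at most $n$ give $\beta(n)\ge b-O(\log n)$.

**Definition 6.** *Let $T$ be a bridge of height $h$. Its* competitors *are all the levels of the ladder, and the heights congruent to $h$ of its sub-bridges other than $T$. Its* clearance *is $h$ minus the largest competitor.*

We consider four conditions.

- **(I)** The two walks of some bubble differ in cost by more than $K$.
- **(II)** There are closed ladders $U,V$ that start at the same pair and have drifts divisible by $g$, such that $V$ has nonzero drift, and the height of some bridge of $U$ is not congruent to the height of any rung of $V$.
- **(III)** For $c$ or for $-c$, bridges on recurrent ladders have arbitrarily large clearance.
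- **(IV)** For $c$ or for $-c$, and for every $k$, some bridge on a recurrent ladder has clearance at least $k$ and height at least $k$ times the absolute drift.

Note that (IV) implies (III), and that negating $c$ changes none of the conditions, nor $\rho$ or $\beta$.

**Theorem 2.** *The pair $(B,c)$ is in the polynomial class if (I), (II) or (IV) holds. Otherwise it is in the polylogarithmic class if (III) holds, and in the bounded class if (III) fails.*

The proof runs as follows. Sections 3.4 and 3.5 deal with (I) and (II). The main step, in Section 3.6, extracts a single ladder with many bridges from any graph whose cost set has many runs. This gives the upper bounds in Section 3.7. Section 3.8 turns (III) and (IV) into linear programs. Section 3.9 uses their solutions to construct many different cost sets.

### 3.4 Bubbles

**Lemma 1.** *Condition (I) is decidable and implies $\beta(n)=\Omega(\sqrt n)$.*

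*Proof.* Two distinct closed walks of equal length at the same value form a bubble iff they differ on a single interval of layers and no edge joins one to the other within that interval. On this interval they are a walk in a digraph on at most $d^2$ pairs. We weight each arc by the difference of its two costs. The walk decomposes into simple cycles and a simple path. The path and the two boundary steps contribute at most $K$ in absolute value. So under (I) the bubble visits a node of a simple cycle of nonzero weight.

Conversely, inserting $k$ copies of such a cycle gives a bubble of length $O(k+1)$ with difference $\delta_0+k\delta$, where we may assume $\delta>0$. Hence (I) is a reachability question about finitely many cycles.

For large $m$, the numbers $\delta_0+k\delta$ with $2m\le k<3m$ are positive and less than twice the smallest of them. So a subset of them is determined by its subset sums. Concatenating the corresponding bubbles gives $2^m$ distinct cost sets of length $O(m^2)$. □

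**Lemma 2.** *Suppose (I) fails, and vertices $x,y$ carry the same value. Then consecutive elements of $S(x,y)$ differ by at most $K$.*

*Proof.* Let $s<s'$ be consecutive. Choose paths $P,Q$ from $x$ to $y$ with $c(P)\le s$ and $c(Q)\ge s'$ that differ in as few layers as possible. A third path in the graph they span could replace one of them, and would reduce this number. So they form a bubble. □

**Lemma 3.** *Suppose (I) fails, and let $\lambda\ge1$ be an integer. Let a path $w$ from $x$ to $y$ have $H$ edge-disjoint subpaths, each of which can be replaced so as to raise the cost by at least $\lambda$. Then $c(w)+kg\in S(x,y)$ for $0\le k\le\lambda$. The same holds with "lower" and $c(w)-kg$.*

*Proof.* Take the subpaths in consecutive groups of $d$. Among the $d$ first vertices and the final vertex of a group, two carry the same value. This gives $2gK^2$ edge-disjoint subpaths to which Lemma 2 applies. For each, the set of possible changes in cost contains $0$ and an element at least $\lambda$, and has gaps at most $K$. Some $2gK$ of these sets have the same least positive element $\delta\le K$, and $\delta$ divides $g$.

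In $gK$ of them, take the largest element not exceeding $k$. It lies in $(k-K,k]$, so $g$ of the sets give the same element $a$. Together these change the cost by $ga$. The remainder $g(k-a)$ is a sum of at most $gK$ copies of $\delta$, which the other sets supply. Lowering is symmetric. □

### 3.5 Density of rungs

**Lemma 4.** *Condition (II) implies $\beta(n)=\Omega(n)$.*

*Proof.* Concatenate $m$ copies of $U$, each with its bridge, and follow each by $a$ or $2a$ copies of $V$. The heights that have the residue of the bridge form one translate of a fixed nonempty set for each copy of $U$. If the constant $a$ is large, these translates are far apart and in monotone order, and their distances reveal the first $m-1$ choices. The length is $O(m)$. □

**Lemma 5.** *Suppose (II) fails, and a recurrent ladder has a bridge of height congruent to $t$. If $i<j$ and $t$ lies between $\ell(i)$ and $\ell(j)$, at distance at least $4K$ from both, then some rung at a step in $(i,j]$ has height exactly $t$.*

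*Proof.* Suppose not. By symmetry, let $\ell(i)<t<\ell(j)$. Shrink $[i,j]$, keeping the hypothesis, until the levels at all layers strictly inside it are within $4K$ of $t$. Then return from the pair at layer $j$ to the pair at layer $i$ in fewer than $d^2$ steps of $\Gamma$. We continue to measure heights from the original layer $0$. Levels and rung heights on the return are within $K-2W$ of $\ell(j)$.

The result is a closed ladder with drift $\Delta\in[7K,10K]$. Its rung heights are within $5K$ of $t$ and differ from $t$, so none equals $t$ modulo $\Delta$. Let $V$ consist of $g/\Delta$ copies. It has drift $g$. Measured from its own start, it has no rung of height congruent to $t-\ell(i)$.

Now close the whole original ladder and repeat it $g$ times, so that the drift is divisible by $g$. Take three copies of the result, with the given bridge at the start of the second. Let $U$ be the part from layer $i$ of the first copy to layer $i$ of the third. Its bridge has height congruent to $t-\ell(i)$. So (II) holds, a contradiction. □

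**Corollary 1.** *Suppose (II) fails, and a recurrent ladder has a rung of residue $r$.*

*(a) If no rung at a step in $(i,j]$ has residue $r$, then $|\ell(i)-\ell(j)|=O(1)$.*

*(b) Given two rungs of residue $r$, all but $O(1)$ of the numbers of residue $r$ between their heights are heights of rungs at steps between them.*

**Lemma 6.** *If (II) fails, the heights of the sub-bridges of any bridge $T$ form $O(1)$ runs.*

*Proof.* On the inner layers, $(P,T)$ and $(T,Q)$ are ladders. The entries, apart from the first, are the rungs of $(P,T)$. Exchanging one for another changes the height of a sub-bridge by the difference of the two rung heights. Say that two entries have the same *kind* if they are rungs of congruent height in the same recurrent piece of $(P,T)$. Each of the $O(1)$ other entries is a kind of its own. Define kinds of exits in the same way. There are $O(1)$ kinds.

Consider the sub-bridges with a given kind of entry and a given kind of exit. Their heights are congruent. Start with the earliest such entry and the latest such exit. We can reach any other choice by first moving the entry later and then moving the exit earlier. By Corollary 1(b), each move attains all but $O(1)$ of the congruent numbers between its initial and final heights. Applying this to the highest and the lowest choice shows that these heights form $O(1)$ runs. □

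### 3.6 From runs to bridges

A *separated family* is a set of bridges on one recurrent ladder, with disjoint spans and congruent heights, whose heights lie in different runs of the height set of the graph spanned by the ladder and all these bridges.

**Lemma 7.** *Suppose (I) fails. There is $\varepsilon>0$ such that, for all large $M$, if $\rho(n)\ge M$ then some ladder of length at most $n$ has a separated family of at least $M^\varepsilon$ bridges.*

*Proof.* Fix a graph with a cost set of at least $M$ runs. To *thin* a family of $M'$ paths is to replace it by one of $\Omega(M'^a)$ paths, for a constant $a>0$. We thin a bounded number of times, so for large $M$ the family stays large.

Call a path *heaviest* if it has maximum cost among the paths with its ends, and *canonical* if it is the lexicographically first such path. Call a path $w$ from $x$ to $y$ a *top* if $c(w)+g\notin S(x,y)$. All three properties pass to subpaths. Tops with the same ends and different costs lie in different runs. The maxima of the runs give $M$ tops with common ends and distinct costs.

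*Step 1. Few breaks.* By Lemma 3 with $\lambda=1$, a top has fewer than $H$ edge-disjoint subpaths that are not heaviest. Repeatedly cut off the shortest prefix that is not heaviest. Each such prefix is a heaviest path followed by one edge. So the top consists of fewer than $2H$ heaviest pieces. We replace them by canonical ones. We call the layers at which the pieces meet *breaks*.

*Step 2. Disjoint windows.* The *window* of a top is the interval from its first break to its last. At most one top has no break, and we discard it. By thinning, either the windows are disjoint, or they all contain some layer $i$ and the tops all use the same vertex there.

In the second case, cut the tops at layer $i$. Each half has fewer breaks than the whole. The costs are distinct sums, so the left halves or the right halves have at least the square root as many distinct costs. Keep one such half for each cost, and repeat. After at most $2H$ rounds we have tops with common ends, distinct costs and disjoint windows. The *prefix* of each top, up to the start of its window, is canonical. So is its *suffix*, from the end of its window.

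*Step 3. A common prefix and suffix.* Let $P^1$ be the prefix of the top with the last window, and discard that top. Extend every other window to the left, as far as the last layer at which its prefix meets $P^1$. Up to that layer the prefix equals $P^1$, since both are canonical.

After thinning, either the extended windows are disjoint or they all contain a layer $i_1$. In the first case we keep them and set $P=P^1$. In the second, we restore the windows and discard the one, if any, that contains $i_1$. All remaining prefixes pass beyond $i_1$ and avoid $P^1$ after it. We repeat with $P^2,i_2$, and so on. The second case cannot occur $d$ times. Otherwise a surviving prefix and $P^1,\dots,P^d$ would use $d+1$ different vertices in the last layer of that prefix.

Apply the same argument to the suffixes. This extends the windows to the right and gives a canonical path $Q$. Discard the last top, and delete the layers before the first remaining window and after the last. Now $P$ and $Q$ are defined on all layers. Every top follows $P$ up to its window and $Q$ from the end of its window. The costs are still distinct, and we thin so that they are congruent.

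*Step 4. No return.* Cut the graph into $2H+2$ consecutive blocks that contain nearly equal numbers of whole windows. A *return* in a block is a path from $P$'s partner $Q$ in its first layer to $P$ in its last layer. We claim that some block has no return.

Suppose every block has one. Let $\lambda$ be the least difference in cost between two tops with windows in the same block, say $c(w)=c(w')+\lambda$. Group the blocks into $H+1$ consecutive pairs. We can cross a pair from $P$ to $P$ by following either of two tops in the first block and returning in the second. These two paths differ in cost by at least $\lambda$. As $P$ is heaviest, its cost across the pair can be lowered by at least $\lambda$. The same holds for $Q$, by returning first.

The top $w$ follows $P$ or $Q$ throughout $H$ of the pairs. By Lemma 3, the cost $c(w)-(\lambda-g)=c(w')+g$ is attained. This is impossible because $w'$ is a top. We now restrict the graph to a block with no return, and keep only the tops with windows in it.

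*Step 5. Making bridges.* Consider a top $w$ inside its window. Let $s$ be the last layer at which $w$ has a path to the vertex of $P$ at the right end of the window. Let $e$ be the first layer at which $w$ is reachable from the vertex of $Q$ at the left end. As there is no return, $s<e$.

To *reroute* $P$ in this window, follow $w$ up to layer $s$ and then go back to $P$. To reroute $Q$, go to $w_e$ and then follow $w$. These changes lower the costs of $P$ and $Q$ by some $\alpha(w)\ge0$ and $\zeta(w)\ge0$. After any reroutings the two paths form a ladder, since there is no return. If both are rerouted in the window of $w$, then $w[s,e]$ defines a bridge, by the choice of $s$ and $e$.

We must reroute without moving the costs out of their runs. Cut the graph into segments of $2H+g^2(2g-1)$ windows, and leave any remainder unchanged. In each segment, set aside $H$ windows with the largest $\alpha$ and $H$ windows with the largest $\zeta$. Among the others, choose $2g-1$ windows with the same residues of $\alpha$ and $\zeta$. Reroute $Q$ in the first $g$ of these and $P$ in the last $g$. Keep only the bridge of the middle window.

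In each segment, $P$ loses a multiple of $g$ that is at most $g\lambda$, where $\lambda$ is the largest chosen $\alpha$. By Lemma 3 and the windows set aside, every smaller nonnegative multiple of $g$ is also the loss of some path across the segment. The same holds for $Q$. A kept bridge agrees with its top throughout its own segment. In every other segment it follows the new $P$ or $Q$ instead of the old. So all congruent numbers between the two costs are attained, and the bridge lies in the same run as its top.

Passing to the spanned graph can only split runs. Finally, at most $d^2$ spans contain a step between two recurrent pieces of the ladder. We keep the piece with the most bridges. □

### 3.7 Upper bounds

**Lemma 8.** *Suppose (I) and (II) fail. If (III) fails then $\rho(n)=O(1)$. If (IV) fails then $\rho(n)\le(\log n)^{O(1)}$.*

*Proof.* By Lemma 7, it suffices to bound the size $m$ of a separated family on a ladder of length at most $n$. Let $m$ be large, let $r$ be the common residue, and let $L$ be the largest level. By Lemma 5, all but $O(1)$ of the numbers of residue $r$ between the smallest level and $L$ lie in one run. Negating $c$ if necessary, we therefore have bridges with heights
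$$L+2W<h_1<\dots<h_{2p},\qquad p=\Omega(m).$$
None of them is a rung.

Let $T$ be one of the upper $p$ bridges. By Lemma 6, the heights of its sub-bridges of residue $r$ lie in $O(1)$ runs of the height set. Such a run contains at most one $h_i$, so it meets at most two of the intervals $[h_i,h_{i+1}]$, $i<p$. Hence these heights miss $\Omega(m)$ consecutive intervals. Their union $[u,v]$ has length $\Omega(m)$.

Among the sub-bridges of $T$ with residue $r$ and height above $v$, take one with the fewest inner vertices. All its competitors are below $u$. So we obtain $p$ bridges with disjoint spans and clearance $\Omega(m)$. If (III) fails, then $m=O(1)$.

Now let $k$ be a number for which (IV) has no witness, for either sign of $c$. If a span starts at layer $s$, then $L-\ell(s)$ is an integer in $[0,2Wn]$. Divide this range into $O(k\log n)$ classes: the value $0$, and intervals of ratio $1+1/k$. If $m$ exceeds a large constant times $k\log n$, two of our bridges start at layers $s<s'$ in the same class, and the clearances are at least $k$.

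Restrict the ladder to $[s,s']$. The first bridge lies within this part and its clearance does not fall. Its height is now greater than $L-\ell(s)\ge k\,|\ell(s')-\ell(s)|$. This is a witness for $k$. So $m=O(\log n)$. □

### 3.8 Linear programs for bridges

Record at each layer the triple $(P_i,T_i,Q_i)$ and the residues of the three costs so far. The triple shows whether $T$ is on $P$, inner, or on $Q$, and the conditions in Definitions 4 and 5 each concern one step. So ladders with a bridge are the walks in a computable finite digraph $\Lambda$ that start with $T$ on $P$ and zero residues, and end with $T$ on $Q$. The last node determines the residues of the height and the drift. The arcs that carry an entry and an exit determine the residue of the sub-bridge, and whether it equals $T$.

We cut such a walk into *cells*. The first and the last occurrence of every arc become *single cells*. We divide each remaining part into at most $|V(\Lambda)|$ closed walks and fewer than $|V(\Lambda)|$ further single cells, by repeatedly jumping to the last visit of the current node. The nonempty closed walks are *loop cells*. The layers between cells, together with $0$ and $n$, are *joints*.

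The *scheme* of the walk is its sequence of cells, where for a loop cell we keep only its first node and its set of arcs. This set is strongly connected, and each of its arcs also occurs as an earlier and as a later single cell. We allow as a scheme any sequence of at most $2|V(\Lambda)|(2|E(\Lambda)|+1)$ cells that has these properties and describes a bridge on a recurrent ladder. The schemes can be listed. An *instance* fills each loop cell with a closed walk in its arcs.

For layers $i\le j$, let
$$\Phi(i,j)=c(P[0,i])+c(T[i,j])-c(Q[0,j]).$$
Then $\Phi(i,i)=\ell(i)$, and $\Phi(0,n)$ is the height of $T$. A sub-bridge with inner part $T[i,j]$ has height within $4W$ of $\Phi(i,j)$.

Let $z$ assign a nonnegative real circulation to the arcs of each loop cell. For joints $i\le j$, let $\varphi_{ij}(z)$ be the contribution of the loop cells to $\Phi(i,j)$ when their arcs have multiplicities $z$. This is a linear form. If $z$ counts the arcs of an instance, then $\Phi(i,j)=\varphi_{ij}(z)+O(1)$.

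An entry in a single cell *serves* the joint at the end of that cell. It also serves every later joint whose node is in the same strong component of $\Lambda$ as the tail of its arc. Symmetrically, an exit in a single cell serves the joint at the start of that cell, and every earlier joint in the strong component of the head of its arc.

A pair of joints $i\le j$ is a *rival* in either of two cases:

- $i=j$;
- $i$ and $j$ are served by an entry and an exit whose sub-bridge differs from $T$ and has height congruent to that of $T$.

This depends only on the scheme. Put
$$h(z)=\varphi_{0n}(z),\qquad \Delta(z)=\varphi_{nn}(z),\qquad \gamma(z)=\min_{\text{rivals }(i,j)}\bigl(h(z)-\varphi_{ij}(z)\bigr).$$
Each scheme, for $c$ or for $-c$, has two linear feasibility problems:
$$\text{(L1)}\quad \gamma(z)\ge1;\qquad\qquad \text{(L2)}\quad \gamma(z')\ge0,\quad \Delta(z')=0,\quad h(z')=1 .$$

**Lemma 9.** *Suppose (II) fails. If (III) holds then (L1) is feasible for some scheme. If (IV) holds then (L1) and (L2) are feasible for the same scheme.*

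*Proof.* Let $z$ count the arcs of an instance with clearance $k$. We show that $\gamma(z)\ge k-O(1)$. It suffices to find a competitor within $O(1)$ of $\Phi(i,j)$ for each rival $(i,j)$. For $i=j$ we take the level.

Otherwise, take the entry and the exit that serve $i$ and $j$. If the entry ends before layer $i$, then $(P,T)$ is a recurrent ladder from the start of that entry to layer $i$. Replace the entry by the last rung of this ladder with the same residue. By Corollary 1(a), the level of $(P,T)$ changes by $O(1)$ between this rung and layer $i$. Move the exit towards $j$ in the same way. The new sub-bridge has the same residue, still differs from $T$, and has height $\Phi(i,j)+O(1)$.

This proves the first claim. Under (IV), witnesses for infinitely many $k$ share a scheme. Their vectors $z_k$ eventually satisfy (L1). Also $h(z_k)\to\infty$ and $\Delta(z_k)/h(z_k)\to0$. So $\Delta$ takes values arbitrarily close to $0$ on the polyhedron $\{\gamma\ge0,\ h=1\}$. A linear image of a polyhedron is closed, so (L2) is feasible. □

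**Lemma 10.** *If the coordinates of $z$ are at most $M\ge1$, the scheme has an instance of length $O(M)$ with height $h(z)+O(\sqrt M)$, drift $\Delta(z)+O(\sqrt M)$ and clearance at least $\gamma(z)-O(\sqrt M)$.*

*Proof.* Let $u=\lceil\sqrt M\rceil$. In each loop cell, write $z/u$ as a nonnegative combination of simple cycles and round the coefficients down. Splice these cycles into a fixed closed walk through all nodes of the cell, and repeat the result $u$ times. Up to any layer of the cell, its arcs have then been used $\theta z+O(\sqrt M)$ times, where $\theta\in[0,1]$ is nondecreasing along the cell. This gives the length, height and drift.

It also follows that $\Phi(i,j)$ is within $O(\sqrt M)$ of a convex combination of values $\varphi_{i'j'}(z)$. Here $i'\le j'$, $i'$ is an end of the loop cell containing $i$, and $j'$ is an end of the loop cell containing $j$. A layer that is a joint may instead be kept as it is. For two different cells we use the corners of a square. For one cell we use the corners of the triangle $0\le\theta\le\theta'\le1$. For a level, only pairs with $i'=j'$ are needed, and these are rivals.

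Now take a sub-bridge that gives a competitor. If its entry is in a single cell, we keep the end of that cell, which the entry serves. If its entry is in a loop cell, the same arc occurs in an earlier single cell, and that entry serves both ends of the loop cell. Exits are symmetric. These replacements keep both arcs of $\Lambda$, so they keep the residue and do not produce $T$. Hence all the pairs $(i',j')$ are rivals, and the competitor is at most $h(z)-\gamma(z)+O(\sqrt M)$. □

### 3.9 Lower bounds and decidability

**Lemma 11.** *If (L1) is feasible for some scheme then $\beta(n)=\Omega(\log^2n)$. If (L2) is feasible for the same scheme then $\beta(n)=\Omega(n^{1/8})$.*

*Proof.* All instances of the scheme have the same end pairs and congruent drifts. Fix a ladder that closes any instance with total drift divisible by $g$. For example, return to the first pair and then traverse one fixed instance, closed in the same way, $g-1$ times.

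Given $z_1,\dots,z_m$ with coordinates at most $M$, concatenate the instances from Lemma 10, each closed in this way. The $m$ bridges have the same residue $r$. For some $\eta=O(m\sqrt M)$, the $j$th has height within $\eta$ of
$$F_j=h(z_j)+\sum_{i<j}\Delta(z_i).$$
Every other height of residue $r$ is at most $F_j-\gamma(z_j)+\eta$ for some $j$.

We will fix $F$ and $R>2\eta$. For any multiples $0\le\theta_1<\dots<\theta_m\le R$ of $3\eta$, we arrange that $F_j=F+\theta_j$ and $\gamma(z_j)\ge2R$. The heights of residue $r$ that are at least $F-\eta$ are then exactly those of the $m$ bridges. So the height set determines the $\theta_j$.

*Case 1. Both programs are feasible.* Let $R=m^6$ and $z_j=2Rz+t_jz'$ with $t_j\ge0$. As $\gamma$ is a minimum of linear forms, $\gamma(z_j)\ge2R$. Also
$$F_j=2R\bigl(h(z)+(j-1)\Delta(z)\bigr)+t_j .$$
If $F$ is a large constant times $m^7$, the required $t_j$ are nonnegative and $O(m^7)$. Then $\eta=O(m^{4.5})$, so for large $m$ there are at least $\binom{2m}{m}$ choices of the $\theta_j$. The length is $O(m^8)$.

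*Case 2. (L1) is feasible.* Let $a=h(z)$ and $b=h(z)-\Delta(z)$. Both are at least $1$, because $(0,0)$ and the pair of final joints are rivals. With $z_j=t_jz$ we have
$$F_1=at_1,\qquad F_{j+1}-F_j=at_{j+1}-bt_j .$$
Given a large $n$, let $F=n^{0.5}$, $R=n^{0.4}$ and $m=\lfloor\varepsilon\log n\rfloor$. Choose the constant $\varepsilon>0$ so that $(b/a)^m$ lies between $n^{-0.01}$ and $n^{0.01}$. With $\theta_0=0$, the solution is
$$at_j=(b/a)^{j-1}F+\sum_{i\le j}(b/a)^{j-i}(\theta_i-\theta_{i-1})\ \in\ [\,n^{0.49},\,2n^{0.51}].$$
So $\gamma(z_j)\ge t_j\ge2R$ and $\eta=O(n^{0.26})$, and the length is less than $n$. There are at least $\binom{\lfloor n^{0.1}\rfloor}{m}=2^{\Omega(\log^2n)}$ choices of the $\theta_j$. □

*Proof of Theorems 1 and 2.* Theorem 2 follows from Lemmas 1, 4, 8, 9 and 11. The classes are disjoint because $\beta(n)=O(\rho(n)\log n)$.

*Decidability.* Lemma 1 decides (I). For (II), try each starting pair and each residue $r$. The existence of $U$ with a bridge of residue $r$ is a reachability question in $\Lambda$. For $V$, add the residue of the level to the nodes of $\Gamma$ and delete the arcs that carry a rung of residue $r$. Then $V$ exists iff the strong component of the starting pair, with residue $0$, contains a cycle of nonzero drift.

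If (I) and (II) fail, solve the linear programs of all schemes. If some scheme satisfies both, the class is polynomial by Lemma 11. Otherwise (IV) fails by Lemma 9. The class is then polylogarithmic if some scheme satisfies (L1), and bounded if none does.

*Examples.* Constant costs give the bounded class, and Example 1 satisfies (I). Appendix A gives a pair in the polylogarithmic class. □

## 4 Domain consistency algorithm

We use the forward and backward dynamic program of [2], storing each set as a sorted list of runs. We count word operations.

**Theorem 3.** *Fix $D$, $B$ and $C$, and consider SEQBIN on at most $n$ variables.*

1. *DC can be enforced in $O(n)$ time in the bounded class, and in $n(\log n)^{O(1)}$ time in the polylogarithmic class.*
2. *In these classes, the set of attainable values of $N$ can be maintained in $O(\log n)$ and $(\log n)^{O(1)}$ time, respectively, per change of a domain.*
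3. *Consider deterministic algorithms that read the domains once from left to right, then read a value of $N$ and decide satisfiability. In the bounded class, $O(\log n)$ bits of memory suffice. In the polylogarithmic class, $(\log n)^{O(1)}$ bits suffice and $\Omega(\log^2n)$ are necessary. In the polynomial class, $\Omega(n^{1/8})$ bits are necessary.*

*Proof.* Write $\rho=\rho(n)$.

*Filtering.* The costs of the paths from a vertex to the last layer are a union of at most $d$ cost sets, so they form $O(\rho)$ runs. We compute them from the next layer by shifting and merging lists. We treat the paths from the first layer in the same way. The sum of two runs is a progression with difference $g$, so the costs of the full paths through a vertex form $O(\rho^2)$ such progressions. Prefix counts of the domain of $N$ in each residue class test each progression in constant time, as is done for parity in [2]. The runs at the first layer prune $N$. The total is $O(n\rho^2)$.

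*Maintenance.* Keep a balanced tree over the steps. Each node stores the $d^2$ cost sets between its end layers. A node is recomputed from its children in time polynomial in $\rho$, and a change affects $O(\log n)$ nodes.

*Memory.* One layer of the dynamic program occupies $O(\rho\log n)$ bits. Conversely, the state reached after the domains are read determines the set of attainable values. So at least $\beta(n-1)$ bits are needed. □

Theorem 2 can also be applied by hand. The INCREASINGNVALUE constraint has $B$ equal to $\le$ and $C$ equal to $=$ [1]. Over a fixed set of values, linear time does not depend on this choice of $C$.

**Corollary 2.** *If $B$ is $\le$ on a fixed finite set, then SEQBIN is in the bounded class for every $C$.*

*Proof.* Closed walks are constant, so there are no bubbles. A recurrent ladder of positive length stays at one pair $(p,q)$ with $p<q$, and has a rung at every step. If its drift is nonzero, the rung heights are consecutive integers. So (II) fails.

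As $-c$ and $1-c$ give the same heights, it suffices to bound the clearance for costs in $\{0,1\}$. If $c(p,p)=1$ or $c(q,q)=1$, no bridge is above all levels. Otherwise the height of a bridge is its cost. Its inner part consists of at most $d$ constant stretches. If the height is large, some stretch has more than $g$ edges of cost $1$, and the part before the first such stretch costs $O(1)$. Entering this stretch at its second, …, $(g+1)$th vertex gives $g$ consecutive heights within $O(1)$ of the original. One of them is a competitor, so (III) fails. □

*Example 2.* The class depends on the costs as well as on $B$. Let $B$ be $\le$ on $\{0,1,2\}$, with $c(0,0)=2$, $c(0,1)=1$ and all other costs $0$. On the constant ladder $(0,2)$, every rung has even height, but a bridge through the value $1$ has odd height. So (II) holds and the class is polynomial. □

## 5 Conclusions

For every fixed pair of binary constraints over a finite set of values, the cost sets of SEQBIN need a bounded, a polylogarithmic or a polynomial number of arithmetic progressions. The class is determined by configurations of at most three paths, and it is computable. The bounded class consists exactly of the pairs whose cost sets fit in a constant number of machine words, and it admits domain consistency in linear time.

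Our lower bounds concern representation and memory, and we claim no lower bound on running time. Our constants are very large, so the decision procedure is not practical as it stands. Its complexity remains open, as do the exact growth rates within the second and third classes.

## A A constraint in the polylogarithmic class

There are 37 values: $p_k,r_k,q_k$ for $k\in\mathbb Z_{11}$, and $a_8,a_9,b_9,b_{10}$. We call the subscript the *phase*. The constraint $B$ consists of these edges:

- the three *lanes* $p_kp_{k+1}$, $r_kr_{k+1}$ and $q_kq_{k+1}$, for all $k$;
- $p_0r_1$, $r_0q_1$, and $p_kq_{k+1}$ for $k=0,1,2$;
- the two *detours* $q_7a_8a_9q_{10}$ and $p_8b_9b_{10}p_0$;
- $a_8r_9$, $a_8p_9$, $r_9b_{10}$ and $q_9b_{10}$;
- the two *special* edges $b_{10}r_0$ and $r_7a_8$.

The edges of cost $1$ are $r_kr_{k+1}$ for $1\le k\le6$, $q_kq_{k+1}$ for $1\le k\le3$, and the special edges. All others have cost $0$.

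**Lemma 12.** *This pair satisfies (III) but none of (I), (II) and (IV).*

*Proof.* Every edge advances the phase by one. A ladder whose two walks are in different phases has no bridge, so we ignore such ladders.

*Condition (I).* Order the lanes as $p<r<q$. From phase $0$ to phase $1$, each lane has an edge to itself and to every higher lane. So two disjoint walks are always joined by an edge at this step. The walks of a bubble therefore differ in at most 11 layers, and (I) fails.

*Closed ladders.* A ladder that continues past phase $0$ is there at $(p_0,r_0)$, $(p_0,q_0)$ or $(r_0,q_0)$. From $(r_0,q_0)$ it can complete a period only along the two lanes. Indeed, $P$ cannot use $a_8$ because of $q_7a_8$, $Q$ cannot use $a_8$ because of $a_8r_9$, and $P$ cannot use $b_{10}$ because of $q_9b_{10}$. Arguing backwards with $b_{10}p_0$, $r_9b_{10}$, $a_8p_9$ and $r_7a_8$, a full period that ends at $(p_0,r_0)$ also follows the two lanes.

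So there are three kinds of closed ladder. The first follows the lanes $(r,q)$ and the second follows $(p,r)$. The third is at $(p_0,q_0)$ in every period and follows these lanes, with optional detours. Every recurrent ladder of positive length is part of a closed one.

*Condition (II).* In the first two kinds, the edges just listed prevent $a_8$ and $b_{10}$ from being inner vertices, so every bridge is a rung. These ladders repeat a single cycle, so $V$ has a rung of every residue that $U$ has. In the third kind, the level falls by $3$ in each period, and the rungs $p_kq_{k+1}$ have three consecutive heights. So $V$ has rungs of all residues. Hence (II) fails.

*Condition (IV).* A rung has clearance at most $2$, so only the third kind matters. On a ladder of length $n$ the absolute drift is at least $3\lfloor n/11\rfloor$, and every height is at most $n$ in absolute value. A witness for $k=11$ would need both $n\ge11$ and $n\ge33\lfloor n/11\rfloor$, which is impossible.

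*Condition (III).* Take a ladder of the third kind that starts at $(p_7,q_7)$ and uses both detours. It then passes through phases $0,\dots,7$ a total of $k$ times with no detour in between, and finally uses both detours again. All its levels are at most $0$.

The path that enters by $b_{10}r_0$, stays in lane $r$ and exits by $r_7a_8$ is a bridge of height $3k+2$. Any other sub-bridge uses at most one special edge, so its height is $0$ or $1$ modulo $3$. Since $3$ divides $g$, the only competitors are the levels. The clearance is $3k+2$. □
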